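# Logarithmic-quadratic proximal distances over symmetric cones and general convex sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The logarithmic-quadratic distance of Auslender, Teboulle and Ben-Tiba keeps proximal iterates inside a polyhedron while making them Fejér monotone in a Euclidean norm. We extend it to non-polyhedral sets in two ways. The first applies to every closed convex set with nonempty interior in a Euclidean space, and to a class of kernels containing the logarithmic, entropy and Hellinger kernels. The second starts from a logarithmically homogeneous barrier. It is characterized by a uniqueness theorem, and it gives a self-concordant distance on every pointed hyperbolicity cone. On symmetric cones the two logarithmic constructions coincide, have a closed form, and satisfy the three-point inequality of the orthant with unchanged constants. For solvable monotone problems, under the usual interiority and step-size conditions, the resulting interior proximal sequences converge, and the exact ones converge linearly under an error bound. We also obtain a multiplier method with a smooth penalty for differentiable convex symmetric cone programs. With a fixed penalty parameter, its whole primal-dual sequence converges whenever a KKT pair exists.

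**KEYWORDS** Proximal distance; logarithmic-quadratic method; symmetric cone; hyperbolic polynomial; multiplier method

## 1. Introduction

The convergence theory of the proximal point method [1] rests on the fact that the Euclidean distance from the iterates to each solution never increases. Interior proximal methods replace the quadratic regularization by a term that keeps the iterates strictly feasible, and in doing so they usually lose this property.

Auslender, Teboulle and Ben-Tiba [2,3] found an exception. On the non-negative orthant they introduced the second-order homogeneous distances

$$H(x,y)=\frac\nu2\|x-y\|^2+\mu\sum_i y_i^2\varphi(x_i/y_i),\qquad \nu>\mu>0. \tag{1}$$

The main example is the *logarithmic-quadratic* distance, for which $\varphi(t)=t-1-\ln t$. It is a barrier in $x$, and yet, for all $x,y>0$ and $z\ge0$,

$$\langle\nabla_1H(x,y),z-x\rangle\le\frac{\nu+\mu}2\big(\|z-y\|^2-\|z-x\|^2\big)-\frac{\nu-\mu}2\|x-y\|^2. \tag{2}$$

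This inequality underlies interior methods for variational inequalities, smooth multiplier methods and decomposition schemes [2–6]. It is proved one linear constraint at a time, which confines the construction to polyhedra.

Work on curved cones has used other distances. Doljansky and Teboulle [7] and Chen and Pan [8] studied the entropy distance on semidefinite and symmetric cones, and Pan and Chen [9] studied distance-like functions on second-order cones. López and Papa Quiroz [10] constructed two general classes over symmetric cones. For their Bregman class, convergence of the whole sequence is obtained under a boundary condition, (B.1) in [10], which they point out generally fails. Pauwels [11] later showed that, for continuous Legendre kernels on a compact convex set, this condition holds only on polytopes. For the second class in [10], convergence is obtained on simple algebras for suitable kernels with finite slope at zero, and the examples exclude the exceptional algebra. Recent results on Bregman iterates [12] use a Kurdyka–Łojasiewicz-type hypothesis. No distance in either class of [10] satisfies (2) (see Example 4.4), and we know of no earlier extension of (1)–(2) to a non-polyhedral set.

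This paper provides such an extension. Its main results are the following.

- Every closed convex set with nonempty interior carries an explicit analogue of (1), for each kernel satisfying (K.1)–(K.3) below. It obeys an inequality of the form (2) when $\nu>3\mu$, and obeys (2) itself on self-dual cones (Theorem 3.1).
- A logarithmically homogeneous barrier and a base point determine at most one logarithmic-quadratic distance whose gradient is polynomial in $y$. We characterize the barriers for which this distance exists at every base point. They include the barriers of all pointed hyperbolicity cones, where the distance is self-concordant (Theorems 3.3 and 3.4).
- On every symmetric cone, both constructions give the same logarithmic-quadratic distance (Theorem 3.5):

$$H(x,y)=\frac\nu2\|x-y\|^2+\mu\Big(\operatorname{tr}(y^2\circ\ln y)-\sum_{i\le j}\|y_{ij}\|^2\ln I\big(\lambda_i(x),\lambda_j(x)\big)+\langle y,x-y\rangle\Big). \tag{3}$$

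Here $y_{ij}$ are the Peirce components of $y$ in a Jordan frame of $x$, and $I$ is the identric mean:

$$\ln I(a,b)=\frac{a\ln a-b\ln b}{a-b}-1,\qquad I(a,a)=a.$$

The starting point is the second class of [10]. Its members are first-order Taylor remainders of spectral functions, expanded at the unknown point $x$. Formula (3) arises by taking one more term of the expansion (Remark 1). Our first construction is a second-order counterpart of the integral representations of quantum divergences due to Frenkel [13] and Hirche and Tomamichel [14]; related trace identities appear in Heinävaara [15]. Once (2) is available, the convergence arguments follow the classical lines of [1,2,6,16,17].

Section 2 collects the background. Section 3 contains the constructions, and Section 4 gives examples. Section 5 studies the algorithms, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathbb V$ is a finite-dimensional Euclidean space and $\mathcal C\subseteq\mathbb V$ is a closed convex set with nonempty interior. A cone $\mathcal K$ is *proper* if it is closed, convex and pointed, and has nonempty interior. Its dual cone is $\mathcal K^*$.

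### 2.1. Euclidean Jordan algebras

We refer to [18] for the following facts. Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, not necessarily simple, with unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Its cone of squares $\mathcal K$ is self-dual, and every symmetric cone arises in this way.

Each $x$ has a spectral decomposition $x=\sum_i\lambda_i(x)e_i$, and we put $g(x)=\sum_i g(\lambda_i(x))e_i$. In particular, $x_+$ is the projection of $x$ onto $\mathcal K$, and $\operatorname{dist}(x,\mathcal K)=\|(-x)_+\|$. We have $g(x)=g(L_x)e$, where $L_x$ is the self-adjoint operator $v\mapsto x\circ v$. Hence, if $g$ is $C^\infty$ on an open interval, then $x\mapsto g(x)$ is $C^\infty$ on the set of elements with spectrum in that interval.

The frame $\{e_i\}$ gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. The quadratic representation $P(x)=2L_x^2-L_{x^2}$ acts on $\mathbb V_{ij}$ as multiplication by $\lambda_i(x)\lambda_j(x)$. The Hessian of $-\ln\det$ at $x\in\operatorname{int}\mathcal K$ is $P(x)^{-1}$.

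For $a\in\operatorname{int}\mathcal K$ we have $\det(P(a)v)=\det(a)^2\det(v)$. Moreover, $P(a)v$ and $v$ have the same number of positive eigenvalues. This is Sylvester's law of inertia [19].

### 2.2. Barriers and hyperbolic polynomials

By a *barrier* on a proper cone $\mathcal K$ we mean a function $F\in C^\infty(\operatorname{int}\mathcal K)$ with positive definite Hessian, tending to $+\infty$ at the boundary, such that $F(\tau x)=F(x)-\vartheta\ln\tau$ for all $\tau>0$ and some $\vartheta>0$. Differentiation gives, for $k\ge1$,

$$F^{(k)}(\tau x)=\tau^{-k}F^{(k)}(x),\qquad F^{(k+1)}(x)[x,\cdot\,]=-kF^{(k)}(x). \tag{4}$$

We will use the following condition.

**(N)** For all $x\in\operatorname{int}\mathcal K$, $z\in\mathcal K$ and $h\in\mathbb V$, we have $F'''(x)[z,h,h]\le0$ and $F^{(4)}(x)[z,z,h,h]\ge0$.

The first inequality is known as negative curvature [20].

A homogeneous polynomial $p$ of degree $r$ is *hyperbolic* in the direction $e$ if $p(e)>0$ and, for every $x$, all roots of $t\mapsto p(te-x)$ are real. Its hyperbolicity cone $\mathcal K$ consists of the points for which these roots are non-negative. This cone is convex, and $p$ is hyperbolic in every direction of $\operatorname{int}\mathcal K$, with the same cone. If $\mathcal K$ is pointed, then $-\ln p$ is a barrier [21]. Symmetric cones correspond to $p=\det$.

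**Theorem 2.1 ([22,23]):** *If a form $q$ of degree $r$ on $\mathbb R^3$ is hyperbolic in the direction $(1,0,0)$ and $q(1,0,0)=1$, then $q(\alpha,\beta,t)=\det(\alpha\,\mathrm{Id}+\beta Y+tZ)$ for some real symmetric $r\times r$ matrices $Y,Z$.*

Negative curvature of hyperbolic barriers is due to Güler [21]. We derive it together with the other estimates that we need.

**Lemma 2.2:** *The barrier $F=-\ln p$ of a pointed hyperbolicity cone satisfies (N). Moreover, for $x\in\operatorname{int}\mathcal K$ and $y,h\in\mathbb V$,*

$$|F^{(5)}(x)[y,y,h,h,h]|\le4\,F''(x)[h,h]^{1/2}\,F^{(4)}(x)[y,y,h,h]. \tag{5}$$

***Proof:*** Apply Theorem 2.1 to $p(\alpha x+\beta y+th)/p(x)$. We may take $Z=\operatorname{diag}(\zeta_i)$, so that $F''(x)[h,h]=\sum_i\zeta_i^2$. For small $t$,

$$F'(x+th)[y]=-\sum_i\frac{Y_{ii}}{1+t\zeta_i}.$$

If $y\in\mathcal K$, then $Y\succeq0$, and therefore $F'''(x)[y,h,h]=-2\sum_iY_{ii}\zeta_i^2\le0$.

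Next, with $\zeta_{ij}(\omega)=\omega\zeta_i+(1-\omega)\zeta_j$,

$$F''(x+th)[y,y]=\sum_{i,j}\frac{Y_{ij}^2}{(1+t\zeta_i)(1+t\zeta_j)}=\sum_{i,j}Y_{ij}^2\int_0^1\frac{d\omega}{(1+t\zeta_{ij}(\omega))^2}.$$

The second and third derivatives at $t=0$ are $6\sum Y_{ij}^2\int_0^1\zeta_{ij}^2$ and $-24\sum Y_{ij}^2\int_0^1\zeta_{ij}^3$. The former is non-negative, and (5) follows from $|\zeta_{ij}|\le\max_l|\zeta_l|$. □

### 2.3. Proximal distances

The following definition is adapted from [6,10].

**Definition 1:** A function $H:\mathbb V\times\mathbb V\to[0,+\infty]$ is a *proximal distance* on $\mathcal C$ if its domain is $\mathcal C_1\times\operatorname{int}\mathcal C$, with $\operatorname{int}\mathcal C\subseteq\mathcal C_1\subseteq\mathcal C$, and for each $y\in\operatorname{int}\mathcal C$:

- (P1) $H(y,y)=0$;
- (P2) $H(\cdot,y)$ is closed, has bounded level sets, and is continuous and strictly convex on $\mathcal C_1$;
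- (P3) $H(\cdot,y)$ is $C^1$ on $\operatorname{int}\mathcal C$ and has empty subdifferential elsewhere.

**Definition 2:** A proximal distance is of *Euclidean type*, with constants $\theta>2\delta\ge0$, if each $H(\cdot,y)$ is strongly convex and

$$\langle\nabla_1H(x,y)-\theta(x-y),z-x\rangle\le\delta\|x-y\|^2,\qquad x,y\in\operatorname{int}\mathcal C,\ z\in\mathcal C. \tag{6}$$

Expanding the squares shows that (6) is equivalent to

$$\langle\nabla_1H(x,y),z-x\rangle\le\frac\theta2\big(\|z-y\|^2-\|z-x\|^2\big)-\frac{\theta-2\delta}2\|x-y\|^2. \tag{7}$$

Thus (2) is the case $\theta=\nu+\mu$, $\delta=\mu$. The next lemma records the restrictions that such an inequality imposes.

**Lemma 2.3:** *Let $\mathcal K$ be a proper cone, let $M$ be self-adjoint and positive definite, and put $\|v\|_M^2=\langle Mv,v\rangle$. Suppose that each $G(\cdot,y)$ is differentiable on $\operatorname{int}\mathcal K$ and that*

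$$\langle\nabla_1G(x,y),z-x\rangle\le\tfrac12\|z-y\|_M^2-\tfrac12\|z-x\|_M^2,\qquad x,y\in\operatorname{int}\mathcal K,\ z\in\mathcal K. \tag{8}$$

*Put $s(x,y)=M(x-y)-\nabla_1G(x,y)$. Then:*

(a) *$s(x,y)\in\mathcal K^*$.*

(b) *If $G(\cdot,y)$ is twice differentiable, then $\nabla_1^2G(y,y)=M$.*

(c) *If $s(x,\cdot)$ is a polynomial map, then it is a homogeneous quadratic function of $x-y$.*

***Proof:*** Inequality (8) says that $\langle s(x,y),x-z\rangle\le\frac12\|x-y\|_M^2$ for all $z\in\mathcal K$. Letting $z$ run along rays gives (a). Letting it run over a ball centred at $x$ gives

$$\|s(x,y)\|\le\frac{\|x-y\|_M^2}{2\operatorname{dist}(x,\operatorname{bd}\mathcal K)},$$

which implies (b). In (c), the polynomial $u\mapsto s(x,x-u)$ is $O(\|u\|^2)$ both near zero and on the open cone $-\operatorname{int}\mathcal K$. The first bound excludes terms of degree below two, and the second excludes terms of degree above two. □

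## 3. Constructing proximal distances of Euclidean type

In this section $\nu,\mu>0$, $\theta=\nu+\mu$, and $u$ stands for $x-y$.

### 3.1. Distances generated by a kernel

We call $\varphi\in C^3(0,\infty)$ *admissible* if:

- (K.1) $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)=1$, $\varphi''>0$, and $\varphi'(t)\to-\infty$ as $t\downarrow0$;
- (K.2) $m:=-\varphi'''\ge0$;
- (K.3) $(t-1)\big(\varphi'(t)+t\varphi''(t)-1\big)\ge0$ for all $t>0$.

For $x\in\mathcal C$, $y\in\operatorname{int}\mathcal C$ and $c>0$ with $c\ne1$, define

$$D_c(x,y)=\min_{v\in\mathcal C}\|x-cy-(1-c)v\|^2=(1-c)^2\operatorname{dist}^2(z_c,\mathcal C),\qquad z_c=\frac{x-cy}{1-c}.$$

The points $z_c$ lie on the line through $x$ and $y$, beyond $x$ when $c<1$ and beyond $y$ when $c>1$. We set

$$d_\varphi(x,y)=\frac12\|x-y\|^2+\frac12\int_0^1D_c(x,y)m(c)\,dc-\frac12\int_1^\infty D_c(x,y)m(c)\,dc \tag{9}$$

and $H_\varphi(x,y)=\frac\nu2\|x-y\|^2+\mu d_\varphi(x,y)$. At all other pairs, $H_\varphi=+\infty$.

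Let $\mathcal C_\infty$ be the recession cone of $\mathcal C$, and put

$$\kappa=\max_{\|v\|=1}\big\{\operatorname{dist}^2(v,\mathcal C_\infty)+\operatorname{dist}^2(-v,\mathcal C_\infty)\big\}.$$

We always have $\kappa\le2$. For a self-dual cone, Moreau's decomposition gives $\kappa=1$.

**Theorem 3.1:** *Let $\mathcal C$ be a closed convex set with nonempty interior, let $\varphi$ be admissible, and suppose that $\nu>(2\kappa-1)\mu$. Then $H_\varphi$ is a proximal distance of Euclidean type, with $\theta=\nu+\mu$ and $\delta=\kappa\mu$. If $\mathcal C$ is a cone, $H_\varphi$ is homogeneous of degree two. If $\mathcal C=\mathbb R^n_+$, it coincides with (1).*

***Proof:*** Let $p_c$ be the projection of $z_c$ onto $\mathcal C$, and put

$$a_c=(1-c)(z_c-p_c)=cu-(1-c)(p_c-x).$$

Then $D_c=\|a_c\|^2$. The gradient of $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is the identity minus the projection, and it is nonexpansive. Hence $a_c$ is nonexpansive in $x$, and differentiation gives

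$$\nabla_xD_c=2a_c,\qquad \partial_cD_c=2\langle a_c,p_c-y\rangle,\qquad \tfrac c2\,\partial_cD_c-D_c=\langle a_c,p_c-x\rangle. \tag{10}$$

We have $z_c=x+\frac c{1-c}u=y-\frac1{c-1}u$, and $\mathcal C$ contains both $x+\mathcal C_\infty$ and $y+\mathcal C_\infty$. Therefore

$$D_c\le c^2\operatorname{dist}^2(u,\mathcal C_\infty)\quad(c<1),\qquad D_c\le\operatorname{dist}^2(-u,\mathcal C_\infty)\quad(c>1). \tag{11}$$

*Step 1: convexity and differentiability.* By (K.1), $m_1:=\int_1^\infty m\le1$. Write

$$2d_\varphi=(1-m_1)\|u\|^2+\int_0^1D_c\,m\,dc+\int_1^\infty(\|u\|^2-D_c)\,m\,dc.$$

Both integrands are non-negative and continuous in $x\in\mathcal C$. The first is convex in $x$. So is the second, because $\nabla_xD_c$ is $2$-Lipschitz. Thus $d_\varphi(\cdot,y)$ is non-negative and convex, and it is closed by Fatou's lemma. Clearly $d_\varphi(y,y)=0$.

For $x\in\operatorname{int}\mathcal C$, the point $z_c$ belongs to $\mathcal C$ for all sufficiently small and all sufficiently large $c$, locally uniformly in $x$. Also $\|a_c\|\le\|u\|$ by (11). We may therefore differentiate under the integral, obtaining the continuous gradient

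$$\nabla_1d_\varphi(x,y)=u+q,\qquad q=\int_0^1a_c\,m\,dc-\int_1^\infty a_c\,m\,dc. \tag{12}$$

*Step 2: boundary behaviour.* Let $\bar x\in\operatorname{bd}\mathcal C$, let $n$ be a unit outer normal at $\bar x$, and put $\varrho=\langle n,\bar x-y\rangle>0$. For $c<1$ and $v\in\mathcal C$ we have $\langle n,\bar x-cy-(1-c)v\rangle\ge c\varrho$. Hence

$$D_c(\bar x,y)\ge c^2\varrho^2\qquad(c<1). \tag{13}$$

If $\int_0^1c^2m\,dc=\infty$, the domain of $d_\varphi(\cdot,y)$ is therefore $\operatorname{int}\mathcal C$. Otherwise, (11) and dominated convergence show that $d_\varphi(\cdot,y)$ is finite and continuous on $\mathcal C$.

For $c<1$, the projection inequality gives $\langle a_c,p_c-x\rangle\ge0$, and so $c\langle a_c,u\rangle\ge D_c$. Thus

$$\langle q,u\rangle\ge\int_0^1c^{-1}D_c(x,y)\,m\,dc-\|u\|^2.$$

Now $\int_b^1(c-b)m(c)\,dc=b-1-\varphi'(b)\to\infty$ as $b\downarrow0$, so $\int_0^1c\,m\,dc=\infty$. By (13) and Fatou's lemma, $\|q\|\to\infty$ as $x\to\bar x$. Hence $H_\varphi(\cdot,y)$ is essentially smooth, and (P3) follows from [24, Theorem 26.1]. It is also $\nu$-strongly convex, so $H_\varphi$ is a proximal distance.

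*Step 3: the inequality.* Fix $x,y\in\operatorname{int}\mathcal C$ and write $D(c)=D_c(x,y)$. The vector $\operatorname{sign}(1-c)a_c$ is an outer normal to $\mathcal C$ at $p_c$. By (10) and (12), for every $z\in\mathcal C$,

$$\langle q,z-x\rangle\le\int_0^1\Big(\frac c2D'-D\Big)m\,dc-\int_1^\infty\Big(\frac c2D'-D\Big)m\,dc. \tag{14}$$

On each of the intervals $(0,1)$ and $(1,\infty)$, the function

$$\sqrt{D(c)}=|1-c|\operatorname{dist}\big(y+u/(1-c),\mathcal C\big)$$

is a perspective of a convex function. Hence $D$ is convex on each interval. It is also $C^1$ there, and it vanishes near $0$ and near $\infty$. Let $\pi\ge0$ be its second-derivative measure on these two open intervals. Then

$$D(c)=\int_{(0,1)}(c-b)_+\,d\pi(b)\quad(c<1),\qquad D(c)=\int_{(1,\infty)}(b-c)_+\,d\pi(b)\quad(c>1).$$

Monotone convergence and (11) yield

$$\int|1-b|\,d\pi(b)=D(1-)+D(1+)\le\kappa\|u\|^2. \tag{15}$$

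Insert the two representations into (14). Fubini's theorem applies because of (15) and because $\pi$ is carried by a compact subset of $(0,\infty)$. The right-hand side of (14) becomes $\int\operatorname{sign}(1-b)J(b)\,d\pi(b)$, where, integrating by parts,

$$J(b)=\frac12\int_b^1(2b-c)m(c)\,dc=1-b+\frac12\big(\varphi'(b)+b\varphi''(b)-1\big).$$

By (K.3), $\operatorname{sign}(1-b)J(b)\le|1-b|$. Hence $\langle q,z-x\rangle\le\kappa\|u\|^2$. Since $\nabla_1H_\varphi=\theta u+\mu q$, this proves (6). The assumption on $\nu$ is exactly $\theta>2\delta$.

*Step 4: cones.* If $\mathcal C$ is a cone, then

$$D_c=\operatorname{dist}^2(x-cy,\mathcal C)\quad(c<1),\qquad D_c=\operatorname{dist}^2(cy-x,\mathcal C)\quad(c>1), \tag{16}$$

which gives the homogeneity. On the orthant, (1) follows by applying Taylor's formula

$$\varphi(t)=\frac12(t-1)^2+\frac12\int_0^1(c-t)_+^2m\,dc-\frac12\int_1^\infty(t-c)_+^2m\,dc \tag{17}$$

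at $t=x_i/y_i$, multiplying by $y_i^2$ and summing. □

### 3.2. Distances generated by a barrier

Let $F$ be a barrier on a proper cone $\mathcal K$, and fix $e\in\operatorname{int}\mathcal K$. In this subsection we use the inner product $\langle v,w\rangle=F''(e)[v,w]$, so that $\nabla F(e)=-e$ by (4). For $F=-\ln\det$ and the Jordan unit, this is the trace inner product.

For $x\in\operatorname{int}\mathcal K$, define

$$B_y(x)=\int_0^\infty t\,\big(F''(x+te)-F''(e+te)\big)[y,y]\,dt,\qquad Q_x=-\int_0^\infty t\,F'''(x+te)\,dt. \tag{18}$$

By (4), $F^{(k)}(x+te)=t^{-k}F^{(k)}(e)+O(t^{-k-1})$ as $t\to\infty$, locally uniformly in $x$. Thus both integrals converge and may be differentiated any number of times.

The trilinear form $Q_x$ is symmetric. We write $Q_x[v,w]$ for the vector representing $Q_x[v,w,\cdot]$, so that $\nabla B_y(x)=-Q_x[y,y]$. The function $B_y$ takes the place of $-\sum_iy_i^2\ln x_i$. For $x,y\in\operatorname{int}\mathcal K$ we set

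$$H_F(x,y)=\frac\nu2\|x-y\|^2+\mu\big(B_y(x)-B_y(y)+\langle y,x-y\rangle\big), \tag{19}$$

and $H_F=+\infty$ otherwise. This function is $C^\infty$ on its domain.

**Proposition 3.2:** *For every barrier $F$, all $x,y\in\operatorname{int}\mathcal K$ and all $v,w\in\mathbb V$:*

(a) *$Q_x[x,v,w]=\langle v,w\rangle$.*

(b) *$\nabla_1H_F(x,y)=\theta u-\mu Q_x[u,u]$.*

(c) *$H_F(x,e)=\frac\nu2\|x-e\|^2+\mu\big(F(x)-F(e)-F'(e)[x-e]\big)$.*

***Proof:*** (a) By (4), $2F''(x+te)=-F'''(x+te)[x+te,\cdot,\cdot]$. Therefore

$$\frac d{dt}\big(t^2F''(x+te)\big)=-t\,F'''(x+te)[x,\cdot,\cdot].$$

Integrate over $(0,\infty)$ and use $t^2F''(x+te)\to F''(e)$.

(b) Part (a) gives $Q_x[u,u]=x-2y+Q_x[y,y]$. Substitute this into $\nabla_1H_F=\nu u+\mu(y-Q_x[y,y])$.

(c) Integration by parts gives $\nabla B_e(x)=\int_0^\infty t\frac{d^2}{dt^2}\nabla F(x+te)\,dt=\nabla F(x)$. Since $B_e(e)=0$, we obtain $B_e=F-F(e)$. □

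For $y\in\operatorname{int}\mathcal K$, put $\lambda(y)=\max\{\lambda:y-\lambda e\in\mathcal K\}>0$.

**Theorem 3.3:** *Suppose that $F$ satisfies (N) and that $\nu>\mu$. Then:*

(a) *$B_y-\lambda(y)^2F$ is convex for every $y\in\operatorname{int}\mathcal K$.*

(b) *$H_F$ is a proximal distance of Euclidean type and satisfies (2) on $\mathcal K$.*

(c) *If $F=-\ln p$ with $p$ hyperbolic, then $\psi=H_F(\cdot,y)$ is self-concordant. More precisely,*

$$|\psi'''(x)[h,h,h]|\le4F''(x)[h,h]^{1/2}\,\psi''(x)[h,h]\le\frac4{\sqrt\mu\,\lambda(y)}\,\psi''(x)[h,h]^{3/2}. \tag{20}$$

***Proof:*** (a) Fix $x$ and $h$, and consider the symmetric bilinear form

$$\mathcal B(v,w)=\int_0^\infty t\,F^{(4)}(x+te)[v,w,h,h]\,dt.$$

Then $B_y''(x)[h,h]=\mathcal B(y,y)$. Integration by parts gives

$$\mathcal B(e,w)=-\int_0^\infty F'''(x+te)[w,h,h]\,dt.$$

In particular, $\mathcal B(e,e)=F''(x)[h,h]$. For $w\in\mathcal K$, condition (N) gives $\mathcal B(e,w)\ge0$ and $\mathcal B(w,w)\ge0$. Writing $y=\lambda(y)e+w$ with $w\in\mathcal K$, we obtain $\mathcal B(y,y)\ge\lambda(y)^2F''(x)[h,h]$.

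(b) By (a), $B_y$ is convex and is bounded below by $\lambda(y)^2F$ plus an affine function. Thus $H_F(\cdot,y)$ is strongly convex and tends to $+\infty$ at the boundary. Its value and gradient vanish at $y$, so $H_F$ is a proximal distance. For $z\in\mathcal K$, Proposition 3.2 and (N) give

$$\langle\nabla_1H_F(x,y)-\theta u,z-x\rangle=\mu\|u\|^2-\mu Q_x[u,u,z]\le\mu\|u\|^2.$$

(c) By (N), $F''(x+te)[h,h]\le F''(x)[h,h]$ for $t\ge0$. Apply (5) at $x+te$, multiply by $\mu t$ and integrate. This proves the first inequality. The second follows from (a). □

The first inequality in (20) is a compatibility condition with the barrier $F$, in the sense of [25]. Its constant depends neither on $y$ nor on the dimension.

We now show that formula (19) is forced by four properties of the classical distance. Fix $\nu>\mu$. We call $G:\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K\to\mathbb R$ a *logarithmic-quadratic distance for $(F,e)$* if:

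- (L.1) each $G(\cdot,y)$ is convex and $C^2$, and $G(y,y)=0$;
- (L.2) $\nabla_1G(x,\cdot)$ is a polynomial map for each $x$;
- (L.3) $G(\cdot,e)$ is the regularized barrier distance in Proposition 3.2(c);
- (L.4) inequality (8) holds for some positive definite $M$.

**Theorem 3.4:** *Let $F$ be a barrier on a proper cone $\mathcal K$, and let $\nu>\mu$.*

(a) *For each $e\in\operatorname{int}\mathcal K$, any logarithmic-quadratic distance for $(F,e)$ equals $H_F$.*

(b) *Such a distance exists for every $e\in\operatorname{int}\mathcal K$ if and only if $F$ satisfies (N).*

*In particular, it exists and is unique for $-\ln p$ on every pointed hyperbolicity cone.*

***Proof:*** (a) Let $G$ satisfy (L.1)–(L.4). Lemma 2.3(b) at $y=e$ gives $M=\theta\,\mathrm{Id}$. By Lemma 2.3(c),

$$s(x,y)=\theta u-\nabla_1G(x,y)=R_x[u,u]$$

for a symmetric bilinear map $R_x:\mathbb V\times\mathbb V\to\mathbb V$. The coefficients of the quadratic polynomial $s(x,\cdot)$ are fixed linear combinations of its values at finitely many points of $\operatorname{int}\mathcal K$. Hence $R_x$ is $C^1$ in $x$.

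Since $s(\cdot,y)$ is a gradient, the expression

$$2\langle R_x[u,h],k\rangle+\langle(\partial_hR_x)[u,u],k\rangle$$

is symmetric in $h,k$. This holds for all $u$ near zero, so the terms of degree one and two in $u$ are separately symmetric. It follows that the trilinear form $\langle R_x[\cdot,\cdot],\cdot\rangle$ and its derivative are totally symmetric. The same is true of $Q_x$. Three applications of the Poincaré lemma on the convex set $\operatorname{int}\mathcal K$ now give a function $\Delta$ with $\Delta'''=R-\mu Q$.

By (L.3) and Proposition 3.2, $\Delta'''(x)[x-e,x-e,\cdot]=0$ for all $x$. Hence $t\mapsto\nabla\Delta(e+t(x-e))$ has zero second derivative on $(0,1]$, and

$$\nabla\Delta(x)=\nabla\Delta(e)+\nabla^2\Delta(e)(x-e).$$

Thus $\Delta'''=0$, and $\nabla_1G=\nabla_1H_F$. Both functions vanish on the diagonal, so they are equal.

(b) Sufficiency follows from Proposition 3.2 and Theorem 3.3. Conversely, suppose that the distance exists at $e$. It equals $H_F$ by (a), and Lemma 2.3(a) gives $Q_e[h,h]\in\mathcal K^*$ for all small $h$, hence for all $h$. By (4),

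$$Q_e=-\tfrac12F'''(e),\qquad B_y''(e)[h,h]=\tfrac16F^{(4)}(e)[y,y,h,h].$$

The first formula gives the first inequality of (N) at $e$. By convexity, the second gives $\nu\|h\|^2+\frac\mu6F^{(4)}(e)[y,y,h,h]\ge0$ for all $y\in\operatorname{int}\mathcal K$. Replacing $y$ by $ty$ and letting $t\to\infty$ yields the second inequality of (N) at $e$. Since $e$ is arbitrary, (N) holds. □

### 3.3. The two constructions over symmetric cones

The integrands in (9) are not twice differentiable in general. On symmetric cones, the integration removes their singularities.

**Theorem 3.5:** *Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra, let $\varphi$ be admissible, and let $\nu>\mu$. Then:*

(a) *$H_\varphi$ satisfies (2). If $x,y\in\operatorname{int}\mathcal K$ have a common Jordan frame, then $H_\varphi(x,y)$ is given by (1) in their coordinates in that frame.*

(b) *If $\varphi$ is $C^\infty$, then $H_\varphi$ is $C^\infty$ on $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.*

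(c) *If $\varphi(t)=t-1-\ln t$, $F=-\ln\det$ and $e$ is the Jordan unit, then $H_\varphi=H_F$, and both are given by (3).*

***Proof:*** (a) Here $\kappa=1$. By (16), $D_c=\|(cy-x)_+\|^2$ for $c<1$ and $D_c=\|(x-cy)_+\|^2$ for $c>1$. Apply Theorem 3.1 and (17).

(b) Let $N(v)$ be the number of positive eigenvalues of $v$. For every $a>0$,

$$\tfrac12\|v_+\|^2=a^2\int_0^\infty t\,N(v-ate)\,dt.$$

Put $x_t=x+te$ and $y_t=y+te$, and let $\tau_i(t)>0$ be the eigenvalues of $P(y_t^{-1/2})x_t$. Take $a=|1-c|$, and note that $x-cy-(c-1)te=x_t-cy_t$. Sylvester's law gives

$$\tfrac12D_c=(1-c)^2\int_0^\infty t\,\#\{i:\tau_i(t)>c\}\,dt\qquad(c>1).$$

For $c<1$, the same formula holds with $\tau_i(t)<c$. Applying Tonelli's theorem to each of the two finite integrals in (9), we obtain

$$d_\varphi(x,y)=\frac12\|u\|^2+\int_0^\infty t\sum_i\beta(\tau_i(t))\,dt,\qquad \beta(\tau)=\int_1^\tau(c-1)^2\varphi'''(c)\,dc. \tag{21}$$

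If $\varphi$ is $C^\infty$, then $\beta(1+\zeta)=\zeta^3\tilde\beta(\zeta)$ with $\tilde\beta\in C^\infty(-1,\infty)$. Substitute $\rho=1/(1+t)$, and put

$$b_\rho=P\big((\rho y+(1-\rho)e)^{-1/2}\big)u.$$

The eigenvalues of $\rho b_\rho$ are $\tau_i(t)-1>-1$. The integral in (21) becomes

$$\int_0^1(1-\rho)\big\langle b_\rho^3,\tilde\beta(\rho b_\rho)\big\rangle\,d\rho.$$

Its integrand is $C^\infty$ in $(\rho,x,y)$ up to both endpoints, which proves (b).

(c) Now $\varphi'''(c)=-2c^{-3}$. With $\omega=1/\tau-1$, direct integration gives

$$\beta(\tau)=2\big(\ln(1+\omega)-\omega+\tfrac12\omega^2\big).$$

Put $\omega_i=1/\tau_i(t)-1$. The determinant identity of Section 2.1 gives $\det(x_t-\zeta u)=\det(x_t)\prod_i(1+\zeta\omega_i)$ for all real $\zeta$. Consequently,

$$\sum_i\beta(\tau_i(t))=-2\Big(F(y_t)-F(x_t)+F'(x_t)[u]-\tfrac12F''(x_t)[u,u]\Big).$$

The derivative of the right-hand side with respect to $x$ is $F'''(x_t)[u,u,\cdot]$, which is $O(t^{-3})$ locally uniformly in $x$. Differentiating (21) therefore gives $\nabla_1d_\varphi=u-Q_x[u,u]$. By Proposition 3.2(b), $H_\varphi$ and $H_F$ have the same gradient in $x$. They have the same domain and vanish on the diagonal, so they coincide.

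Finally,

$$F''(x+te)[y,y]=\sum_{i\le j}\frac{\|y_{ij}\|^2}{(\lambda_i(x)+t)(\lambda_j(x)+t)},$$

and partial fractions give

$$\int_0^\infty\Big(\frac t{(a+t)(b+t)}-\frac t{(1+t)^2}\Big)dt=-\ln I(a,b).$$

Hence

$$B_y(x)=-\sum_{i\le j}\|y_{ij}\|^2\ln I\big(\lambda_i(x),\lambda_j(x)\big). \tag{22}$$

In particular, $B_y(y)=-\operatorname{tr}(y^2\circ\ln y)$, and (19) becomes (3). □

**Remark 1:** Let $\Psi(x)=\operatorname{tr}(x^2\circ\ln x)$. The divided-difference formula for Hessians of spectral functions and (22) give $\Psi''(x)[y,y]=3\|y\|^2-2B_y(x)$. Hence $\Psi'''=2Q$. Comparing gradients in $x$, we see that (3) equals

$$\frac\theta2\|x-y\|^2+\mu\Big(\Psi(y)-\Psi(x)-\Psi'(x)[y-x]-\tfrac12\Psi''(x)[y-x,y-x]\Big).$$

This is the construction of [10, Section 3.2], carried one order further.

## 4. Examples of proximal distances

**Example 4.1 (Admissible kernels):** For $\alpha\in[1,2]$, define $\varphi$ by $\varphi''(t)=t^{-\alpha}$ and $\varphi(1)=\varphi'(1)=0$. Conditions (K.1) and (K.2) are clear, and (K.3) follows from $\varphi'+t\varphi''-1=(2-\alpha)\varphi'$. The values $\alpha=1,\frac32,2$ give the entropy, Hellinger and logarithmic kernels

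$$t\ln t-t+1,\qquad 2(\sqrt t-1)^2,\qquad t-1-\ln t.$$

**Example 4.2 (Semidefinite cone):** Let $X=U\operatorname{diag}(\lambda)U^\top\succ0$ with $U$ orthogonal, and put $R_t=(X+t\,\mathrm{Id})^{-1}$. The distance (3) has

$$B_Y(X)=-\sum_{i,j}(U^\top YU)_{ij}^2\ln I(\lambda_i,\lambda_j),$$

$$\nabla_1H(X,Y)=\nu(X-Y)+\mu\Big(Y-2\int_0^\infty t\,R_tYR_tYR_t\,dt\Big).$$

For fixed $Y$, evaluating $H$ requires one spectral decomposition of $X$.

**Example 4.3 (Second-order cone):** Let $x=(x_0,\bar x)$ and $\lambda_\pm=x_0\pm|\bar x|$, where $|\cdot|$ is the standard norm. Choose a unit vector $w$ with $\bar x=|\bar x|w$. Then

$$B_y(x)=-(y_0+w^\top\bar y)^2\ln\lambda_+-(y_0-w^\top\bar y)^2\ln\lambda_--2\big(|\bar y|^2-(w^\top\bar y)^2\big)\ln I(\lambda_+,\lambda_-).$$

The inner product in (19) is twice the standard one. On a product of symmetric cones, the distances of the factors are added.

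**Example 4.4 (Distances that fail):** For a Bregman distance, the function $s$ of Lemma 2.3 satisfies $s(x,y)=-s(y,x)$. For a distance-like function of [10], it is affine in $y$. If (8) held, part (a) or (c) of that lemma would force $s=0$, contradicting essential smoothness. The same argument applies after adding a quadratic term.

The direct spectral transcription of (1) also fails. Consider

$$G(x,y)=\frac\nu2\|x-y\|^2+\mu\big(\operatorname{tr}(y^2\circ(\ln y-\ln x))+\langle y,x-y\rangle\big)$$

on symmetric $2\times2$ matrices. At $x=y=\operatorname{diag}(a,b)$, its second derivative in $x$ along the unit off-diagonal direction is

$$\nu+\mu\Big(\frac{a+b}{a-b}\ln\frac ab-1\Big).$$

This depends on $a/b$. By Lemma 2.3(b), inequality (8) fails for every $M$.

## 5. Study of proximal-type algorithms and multiplier methods

Let $H$ be any proximal distance of Euclidean type on $\mathcal C$, for instance one given by Theorem 3.1 or 3.3. Put $\eta=\theta-2\delta>0$.

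### 5.1. Monotone variational inequalities

Let $T$ be maximal monotone with $\operatorname{dom}T\cap\operatorname{int}\mathcal C\ne\emptyset$, and let $N_{\mathcal C}$ be the normal cone operator. By Rockafellar's sum theorem [26], $A=T+N_{\mathcal C}$ is maximal monotone. We assume that $S=A^{-1}(0)$ is nonempty.

Given $x^0\in\operatorname{int}\mathcal C$, steps $\gamma_k>0$ and errors $\xi^k$, define $x^k\in\operatorname{int}\mathcal C$ by

$$\xi^k\in\gamma_kT(x^k)+\nabla_1H(x^k,x^{k-1}). \tag{23}$$

The operator $\gamma_kT+\partial_1H(\cdot,x^{k-1})$ is maximal and strongly monotone, and its domain lies in $\operatorname{int}\mathcal C$. Thus $x^k$ exists and is unique.

**Theorem 5.1:** *Under the above assumptions, the following hold.*

(a) *If $\sum\gamma_k^2=\infty$ and $\sum\|\xi^k\|<\infty$, then $x^k$ converges to some $x^\infty\in S$.*

(b) *Suppose that $\xi^k=0$, that $\inf\gamma_k>0$, and that for some $L>0$ we have $\operatorname{dist}(p,S)\le L\|a\|$ for all $p$ near $x^\infty$ and all $a\in A(p)$. Then, for large $k$,*

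$$\operatorname{dist}(x^k,S)\le\Big(1+\frac\eta{\theta\alpha_k^2}\Big)^{-1/2}\operatorname{dist}(x^{k-1},S),\qquad \alpha_k=2\sqrt{\frac{L\delta}{\gamma_k}}+\frac{L\theta}{\gamma_k}.$$

*In particular, $x^k\to x^\infty$ R-linearly, and R-superlinearly if $\gamma_k\to\infty$.*

***Proof:*** Put $u^k=x^k-x^{k-1}$ and $v^k=(\xi^k-\theta u^k)/\gamma_k$. The monotonicity of $T$, the definition of $N_{\mathcal C}$ and (6) give

$$\langle v^k-a,x^k-z\rangle\ge-\delta\|u^k\|^2/\gamma_k\qquad\text{whenever }a\in A(z). \tag{24}$$

(a) Taking $z\in S$ and $a=0$, we obtain

$$\theta\|x^k-z\|^2+\eta\|u^k\|^2\le\theta\|x^{k-1}-z\|^2+2\|\xi^k\|\,\|x^k-z\|. \tag{25}$$

Hence $\|x^k-z\|\le\|x^{k-1}-z\|+2\|\xi^k\|/\theta$, so $\|x^k-z\|$ converges for every $z\in S$. Summing (25) gives $\sum\|u^k\|^2<\infty$.

Since $\sum\gamma_k^2=\infty$, there is a subsequence along which $(\|u^k\|+\|\xi^k\|)/\gamma_k\to0$ and $x^k$ converges to some $x^\infty$. Passing to the limit in (24) and using maximality, we get $0\in A(x^\infty)$. The convergent sequence $\|x^k-x^\infty\|$ therefore has limit zero.

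(b) Put $p^k=(\mathrm{Id}+LA)^{-1}(x^k+Lv^k)$ and $a^k=v^k+(x^k-p^k)/L\in A(p^k)$. By (24),

$$\|x^k-p^k\|^2\le L\delta\|u^k\|^2/\gamma_k.$$

Thus $p^k\to x^\infty$ and, for large $k$,

$$\operatorname{dist}(x^k,S)\le\|x^k-p^k\|+L\|a^k\|\le\alpha_k\|u^k\|.$$

Insert this into (25), with $z$ the projection of $x^{k-1}$ onto $S$. This gives the stated estimate. Finally, (25) implies $\|x^k-x^\infty\|\le2\operatorname{dist}(x^k,S)$. □

### 5.2. Convex programs

Let $f$ be closed, proper and convex, with $\operatorname{dom}f\cap\operatorname{int}\mathcal C\ne\emptyset$. Suppose that it attains its minimum $f_*$ over $\mathcal C$, and let $S$ be the set of minimizers. Starting from $x^0\in\operatorname{int}\mathcal C$, consider

$$g^k\in\partial_{\varepsilon_k}f(x^k),\qquad \gamma_kg^k+\nabla_1H(x^k,x^{k-1})=0. \tag{26}$$

Affine constraints may be included in $f$ through an indicator function, so (26) covers the algorithm IPAPD of [10]. Put $\sigma_k=\sum_{j=1}^k\gamma_j$.

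**Theorem 5.2:** *If $\sigma_k\to\infty$ and $\sum\gamma_k\varepsilon_k<\infty$, then $x^k$ converges to some $x^\infty\in S$. If in addition $\varepsilon_k\equiv0$, then:*

(a) *$f(x^k)-f_*\le\theta\operatorname{dist}^2(x^0,S)/(2\sigma_k)$.*

(b) *If $f-f_*\ge\alpha\operatorname{dist}^2(\cdot,S)$ on $\mathcal C$ near $x^\infty$, with $\alpha>0$, then for large $k$,*

$$\operatorname{dist}^2(x^k,S)\le\frac\theta{\theta+2\alpha\gamma_k}\operatorname{dist}^2(x^{k-1},S).$$

***Proof:*** By (7) and (26), for all $z\in\mathcal C\cap\operatorname{dom}f$,

$$\gamma_k\big(f(x^k)-f(z)\big)\le\frac\theta2\big(\|z-x^{k-1}\|^2-\|z-x^k\|^2\big)+\gamma_k\varepsilon_k. \tag{27}$$

For $z\in S$, it follows that $\|x^k-z\|$ converges and that $\sum\gamma_k(f(x^k)-f_*)<\infty$. Hence $\liminf f(x^k)=f_*$. By lower semicontinuity, some cluster point lies in $S$, and the whole sequence converges to it.

Now let $\varepsilon_k\equiv0$. Taking $z=x^{k-1}$ for $k\ge2$ shows that $f(x^k)$ is nonincreasing. Summing (27) then proves (a). For (b), let $z$ be the projection of $x^{k-1}$ onto $S$. □

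**Corollary 5.3:** *Consider a linear program over a symmetric cone that is strictly feasible and has a strictly complementary primal-dual optimal pair. With the distance (3), $\nu>\mu>0$ and any fixed step, the exact iterates (26) converge R-linearly to an optimal solution.*

***Proof:*** It suffices to check quadratic growth on bounded sets. This is known [27,28], and we recall the argument.

Let $\mathcal V$ be the affine constraint set, and let $x^*,s^*$ be the primal solution and the dual slack. They have a common Jordan frame, whose indices split into the support $J_1$ of $x^*$ and the support $J_0$ of $s^*$. The face $\mathcal G=\mathcal K\cap(s^*)^\perp$ contains $x^*$ in its relative interior, and $S=\mathcal V\cap\mathcal G$.

For feasible $x$, put $x_i=\langle x,e_i\rangle$. The sum of the Peirce components of $x$ with both indices in $J_1$ belongs to $\mathcal G$, and $\|x_{ij}\|^2\le2x_ix_j$ for $i<j$. Hence

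$$\operatorname{dist}^2(x,\mathcal G)\le2\operatorname{tr}(x)\sum_{j\in J_0}x_j.$$

On bounded sets, the right-hand side is at most a constant times $\langle s^*,x\rangle=f(x)-f_*$. Since $\mathcal V$ meets the relative interior of $\mathcal G$, bounded linear regularity [29] bounds $\operatorname{dist}(x,S)$ by a constant times $\operatorname{dist}(x,\mathcal G)$ on bounded subsets of $\mathcal V$. Theorem 5.2(b) now applies, and (27) gives $\|x^k-x^\infty\|\le2\operatorname{dist}(x^k,S)$. □

### 5.3. A multiplier method with a smooth penalty

Let $\mathcal K$ be a symmetric cone and $\mathbb W$ a Euclidean space. Consider

$$\min\{f(w):-g(w)\in\mathcal K\}, \tag{28}$$

where $f:\mathbb W\to\mathbb R$ and $g:\mathbb W\to\mathbb V$ are $C^1$, and where $f$ and all functions $\langle z,g(\cdot)\rangle$ with $z\in\mathcal K$ are convex.

Let $H$ be the distance (3) with $\nu>\mu>0$, and define the penalty

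$$\Lambda_y(v)=\sup_x\{\langle v,x\rangle-H(x,y)\}.$$

Starting from $w^0\in\mathbb W$ and $x^0\in\operatorname{int}\mathcal K$, generate

$$\begin{aligned}w^k&=\operatorname*{argmin}_w\Big\{f(w)+\frac1{\gamma_k}\Lambda_{x^{k-1}}\big(\gamma_kg(w)\big)+\frac\theta{2\gamma_k}\|w-w^{k-1}\|^2\Big\},\\ x^k&=\nabla\Lambda_{x^{k-1}}\big(\gamma_kg(w^k)\big).\end{aligned} \tag{29}$$

This is the conic counterpart of the proximal multiplier methods of [4,17].

**Theorem 5.4:** *For $y\in\operatorname{int}\mathcal K$, the penalty $\Lambda_y$ is finite and $C^\infty$ on $\mathbb V$, with $0\prec\nabla^2\Lambda_y\preceq\nu^{-1}\mathrm{Id}$. If (28) has a KKT pair and $\sum\gamma_k^2=\infty$, then $(w^k,x^k)$ converges to a KKT pair. If also $\inf\gamma_k>0$ and the KKT operator satisfies the error bound of Theorem 5.1(b) at the limit, the convergence is R-linear.*

***Proof:*** The function $H(\cdot,y)$ is essentially smooth and $\nu$-strongly convex. Its gradient is therefore a bijection from $\operatorname{int}\mathcal K$ onto $\mathbb V$, with inverse $\nabla\Lambda_y$. The inverse function theorem gives the first assertion.

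The function $w\mapsto\Lambda_y(\gamma_kg(w))$ is a supremum of convex functions, so $w^k$ is well defined. The conditions defining (29) are

$$\gamma_k\big(\nabla f(w^k)+g'(w^k)^*x^k\big)+\theta(w^k-w^{k-1})=0,\qquad -\gamma_kg(w^k)+\nabla_1H(x^k,x^{k-1})=0.$$

They form the exact iteration (23) on $\mathcal C=\mathbb W\times\mathcal K$, for the distance $\frac\theta2\|w-w'\|^2+H(x,x')$ and the KKT operator

$$T(w,x)=\big(\nabla f(w)+g'(w)^*x,\,-g(w)\big)+N_{\mathcal C}(w,x).$$

This distance is of Euclidean type with the same constants as $H$. The single-valued part of $T$ is continuous and monotone on $\mathcal C$, so $T$ is maximal monotone [26]. Also $T+N_{\mathcal C}=T$, and the zeros of $T$ are the KKT pairs. The result follows from Theorem 5.1. □

## 6. Conclusions

The Euclidean three-point inequality of the logarithmic-quadratic method does not depend on polyhedrality. Every closed convex set with nonempty interior carries an explicit interior proximal distance that satisfies an inequality of this form. On symmetric cones, including products and the exceptional cone, the logarithmic version has the closed form (3), is self-concordant, and is the only distance with properties (L.1)–(L.4). The associated algorithms need no boundary condition such as (B.1).

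Two computational limitations remain. On a general convex set, formula (9) requires projections onto that set. On a non-polyhedral symmetric cone, we have no closed form for the penalty $\Lambda_y$, so evaluating it requires a strongly convex self-concordant minimization. We also leave open the extension of those kernels of [3] that do not satisfy (K.2) and (K.3).
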